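# Statistical and Computational Limits for Row-Sparse Differential Cross-Correlation Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation, under the squared spectral norm loss, of the difference of two $p_1\times p_2$ Gaussian cross-correlation matrices when its rows are sparse and its columns are unrestricted. Let $n$ be the smaller sample size and $p=p_1+p_2$. Suppose that the within-block correlation matrices have bounded spectra, each row has at most $s$ nonzero entries, $p_1$ and $\log p$ are at most of order $n$, and $p_2$ exceeds $s\sqrt{p_1}$ by a power of $p$. We show that the minimax rate is

$$\min\Big\{1,\ \frac{p_1+s\sqrt{p_1\log p}+s\log p}{n}\Big\}.$$

The bound of order $s^2\log p/n$ stated for this problem by Cai and Zhang therefore fails when $p_1$ is large, and can be improved polynomially when $p_1$ is small. Under corresponding dimension conditions we obtain the rate for rows in an $\ell_q$ ball, $0\le q<1$, with its dependence on the two spectra. For $q=0$ the rate is attained in polynomial time. For $q>0$, assuming the bipartite planted clique conjecture, there is an explicit range of parameters in which the best polynomial-time rate is worse by the factor $p_1^{q/4}$, up to logarithms.

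## 1 Introduction

Association studies often relate a moderate number of phenotypes to a much larger number of genomic markers, and ask how this relation differs between cases and controls. It is reasonable to expect that each phenotype changes its correlation with only a few markers. A single marker, on the other hand, may be involved with many phenotypes. The matrix of changes then has sparse rows and possibly dense columns.

Cai and Zhang (2016, Section 6.4) formulated this problem as part of their study of differential correlation matrices. One observes two independent samples, of sizes $n_1$ and $n_2$, of a vector $(X,Y)\in\mathbb R^{p_1}\times\mathbb R^{p_2}$. In population $t$ the correlation matrix has blocks $R_{XXt}$, $R_{XYt}$ and $R_{YYt}$. The target is $D=(d_{ij})=R_{XY1}-R_{XY2}$, and it is assumed that

$$\max_i\sum_j|d_{ij}|^q\le s,\qquad 0\le q<1,\tag{1}$$

where $|x|^0=1\{x\neq0\}$. Write $n=\min(n_1,n_2)$, $p=p_1+p_2$ and $L=\log p$. Their Proposition 6.2 states, with the proof omitted, that entrywise thresholding has squared spectral norm risk at most

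$$C(s^2+1)(L/n)^{1-q}.\tag{2}$$

No lower bound is given. The expression (2) is the familiar one for symmetric matrices. It was obtained for thresholding estimators by Bickel and Levina (2008) and Cai and Liu (2011), and shown to be optimal by Cai and Zhou (2012).

We determine the minimax rate under (1) for Gaussian data, and it has a different form. Suppose that $R_{XXt}$ and $R_{YYt}$ have bounded spectra, that $L\le p_1\le n$, and that the dimension conditions of Section 3 hold. Then the rate is

$$\min\Big\{1,\ \frac{p_1+sn^{q/2}\sqrt{p_1L}}{n}\Big\}.\tag{3}$$

The term $p_1/n$ is the cost of one dense column. It is elementary, and it already shows that no estimator satisfies (2) in general. The main point is the second term, which is linear in $s$ and grows only as $\sqrt{p_1}$. For $q=0$ it says that the whole matrix is no harder to estimate than one column until $s$ reaches $\sqrt{p_1/L}$.

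Entrywise thresholding is far from (3). Its squared spectral norm risk can be as large as its squared Frobenius norm risk $p_1s(L/n)^{1-q/2}$. When the spectra are unrestricted, as in the parameter space of Cai and Zhang, this Frobenius rate is in fact minimax for the spectral norm. Our theorems also cover the spectral bounds between these two cases.

Exact and approximate sparsity behave differently from a computational point of view. For $q=0$, the rate (3) is attained by a fast procedure that tests each column for bias. For $q>0$, our bound for this procedure has an extra factor $(p_1/L)^{q/4}$ in the second term. Under the bipartite planted clique conjecture and the conditions of Theorem 4.1, this factor is necessary, up to logarithms, for every polynomial-time estimator. There is no such gap in the symmetric problem of Cai and Zhou (2012), where thresholding is optimal for all $q<1$.

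Several earlier papers are related. Klopp and Tsybakov (2015) studied the class (1) in white noise, for losses built from the Euclidean norms of the rows. For those losses it is optimal to treat each row separately. Chen and Sanz-Alonso (2026) give spectral norm bounds for sample cross-covariance matrices without sparsity. Work on sparse canonical correlation (Gao, Ma and Zhou, 2017) and sparse low-rank denoising (Yang, Ma and Buja, 2016) uses low rank and a common support, neither of which follows from (1).

The closest work in technique is Cai and Wu (2020), on detecting a square matrix whose rows and columns are both sparse. We borrow from it the separation of heavy and light columns, and the use of a random sparse submatrix as a prior. In that model the computational barrier concerns detection, and thresholding remains optimal for estimation in the regime of Cai and Zhou. Our second moment calculation follows the theory of sparse signal detection; see Baraud (2002). Our reduction uses devices of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018), and the barrier it exploits is that of sparse principal component analysis (Berthet and Rigollet, 2013).

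Section 2 describes the estimators. Section 3 gives matching upper and lower bounds. Section 4 treats entrywise thresholding and polynomial-time estimation. The proofs are collected in the Appendix.

## 2 Estimation of a Row-Sparse Differential Cross-Correlation Matrix

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a matrix $M$, let $M_j$ be its $j$th column, and let $M_S$ be $M$ with the columns outside $S$ set to zero. Put

$$\|M\|_{(m)}=\max_{|S|\le m}\|M_S\|.$$

For $1\le a\le p_1$ and $2\le b\le p_2$, let $\mathcal G_q(s,a,b)$ be the set of pairs of Gaussian distributions that satisfy (1) and

$$\|R_{XXt}\|\le a,\qquad \|R_{YYt}\|\le b,\qquad t=1,2.$$

The means and the positive variances are arbitrary, and no individual block is assumed to be sparse. The choice $a=p_1$, $b=p_2$ imposes nothing beyond (1). Define

$$\epsilon^2=\frac{p_1+aL}{np_1},\qquad k=s\epsilon^{-q},\qquad \rho=\Big(1+\frac{p_1}{aL}\Big)^{1/2},\qquad \omega=\frac{\{aL(p_1+aL)\}^{1/2}}{n}.$$

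Here $k$ bounds the number of entries larger than $\epsilon$ in a row, and $\omega$ is the squared length at which a column becomes detectable. We will often use

$$\omega=\rho aL/n,\qquad p_1\epsilon^2=\rho\omega,\qquad 1/n\le\epsilon^2\le 2L/n.\tag{4}$$

The construction rests on a simple inequality. If every row of $M$ has at most $r$ nonzero entries, then the Cauchy–Schwarz inequality gives $\|Mv\|^2\le r\sum_jv_j^2\|M_j\|^2$. Hence

$$\|M\|^2\le r\max_j\|M_j\|^2.\tag{5}$$

Thresholding therefore does harm only in columns where its bias is large. Such columns may be too dense to estimate well, but they can be detected. In those columns we return to the unthresholded estimate. Its errors are larger entry by entry, but they do not line up from one column to the next.

Split each sample into three parts of size $\lfloor n_t/3\rfloor$. For $h=0,1,2$, let $\bar D^h$ be the difference of the sample cross-correlation matrices computed from part $h$. Let $\eta_\lambda(z)=\operatorname{sgn}(z)(|z|-\lambda)_+$, applied entrywise, and let $\tau$ be a sufficiently large constant.

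**Column selection.** Set $\tilde D=\eta_\lambda(\bar D^0)$ with $\lambda=\tau(L/n)^{1/2}$, and define

$$T_j=\langle \bar D^1_j-\tilde D_j,\ \bar D^2_j-\tilde D_j\rangle,\qquad \hat S=\{j:T_j>\tau\omega\},\qquad \hat D^{\rm sel}=\bar D^1_{\hat S}+\tilde D_{\hat S^c}.$$

**Refinement.** When $q>0$, many columns that are individually undetectable can share a direction. To correct for them, put $m=\lceil k\rho\rceil$ and

$$\hat A\in\operatorname{argmin}\Big\{\|\bar D^1-\hat D^{\rm sel}-A\|_{(m)}:\ \max_i\sum_j|A_{ij}|\le k\epsilon\Big\},\qquad \hat D^{\rm ref}=\hat D^{\rm sel}+\hat A.$$

**Columnwise thresholds.** When $b$ is large, the errors in different columns can line up, and we use the classical discrepancy principle instead. Let $\lambda_j$ be the largest $x\in[0,\infty]$ such that

$$\|\bar D_j^0-\eta_x(\bar D^0_j)\|\le\tau\sqrt{p_1}\,\epsilon,$$

and set $\hat D^{\rm col}_j=\eta_{\lambda_j}(\bar D^0_j)$.

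The estimators $\hat D^{\rm sel}$ and $\hat D^{\rm col}$ are computable in polynomial time. They depend on $a$ but not on $s$, $q$ or $b$. The refinement requires $k$ and a search over sets of columns.

## 3 Theoretical Properties

### 3.1 The Minimax Rate

We assume that

$$L\le c_*n,\qquad p_1\le an,\qquad 1\le k\le p_2,\tag{6}$$

where $c_*$ is a small absolute constant. Define

$$\psi=\frac{(b\wedge k)\,p_1}{n}+k\omega .$$

**Theorem 3.1 (Upper bound).** *Suppose that (6) holds and that $\tau\ge\tau_0$, an absolute constant. The following bounds hold uniformly over $\mathcal G_q(s,a,b)$, with $C$ depending only on $\tau$. If $b\le k$, then*

$$E\|\hat D^{\rm ref}-D\|^2\le C\psi,\tag{7}$$

$$E\|\hat D^{\rm sel}-D\|^2\le C\big(bp_1/n+\rho^{q/2}k\omega\big).\tag{8}$$

*For every $b$,*

$$E\|\hat D^{\rm col}-D\|^2\le Ck(p_1+aL)/n,\tag{9}$$

*and the right side is at most $C\psi$ when $b\ge k$.*

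**Theorem 3.2 (Lower bound).** *Suppose that (6) holds and that*

$$p_2\ge p^\gamma k\rho\tag{10}$$

*for a constant $\gamma\in(0,1)$. There are $c>0$ and $p_0$, depending only on $\gamma$, such that for $p\ge p_0$,*

$$\inf_{\hat D}\sup_{\mathcal G_q(s,a,b)}E\|\hat D-D\|^2\ge c\,(\psi\wedge ab).$$

Since $\|R_{XYt}\|^2\le ab$, the zero estimator has risk at most $4ab$. Under (6) and (10), the minimax risk is therefore of order

$$\min\Big\{ab,\ \frac{(b\wedge k)p_1+k\sqrt{ap_1L}+kaL}{n}\Big\}.\tag{11}$$

For $q=0$, the bounds (8) and (9) show that this rate is attained in polynomial time.

**Remark 3.1.** Condition (10) says that the roughly $k\rho$ active columns of the least favorable matrices form a small fraction of all columns. It has the same role as the usual assumption that the sparsity is at most $p^{1-\gamma}$.

### 3.2 Two Special Cases

Substituting in (11) gives the following.

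**Corollary 3.1.** *Assume the conditions of Theorem 3.2.*

*(i) If $a=p_1$ and $b=p_2$, the minimax risk is of order $p_1s(L/n)^{1-q/2}$.*

*(ii) If $a$ and $b$ are fixed and $p_1\ge L$, the minimax risk is of order (3).*

Case (i) is the Gaussian part of the parameter space of Cai and Zhang. There the spectral norm offers no improvement over the Frobenius norm.

In case (ii) with $q=0$, the quantity $p_1+s\sqrt{p_1L}$ has the same order as $s^2L$ only when $p_1\asymp s^2L$. Two examples with $p_2=n^2$ show the two directions.

- If $s=1$ and $p_1=n$, then (2) tends to zero, yet no estimator is uniformly consistent.
- If $s=p_1=\sqrt n$, then (2) diverges, yet the minimax risk is of order $n^{-1/4}\sqrt{\log n}$.

**Remark 3.2.** The argument behind (2) bounds the spectral norm by the largest absolute row sum. That step is valid for symmetric matrices but not for rectangular ones. Our correction concerns only the spectral norm assertion of Proposition 6.2 of Cai and Zhang, and does not affect their theorems on the full differential correlation matrix.

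## 4 Limits for Restricted Classes of Estimators

### 4.1 Entrywise Thresholding

The estimator $\hat D^{\rm thr}$ of Cai and Zhang thresholds each entry of the difference of the sample cross-correlation matrices. The rule vanishes on $[-\lambda_{ij},\lambda_{ij}]$ and moves its argument by at most $\lambda_{ij}$. The levels satisfy

$$\lambda_{ij}\ge\tau'(\hat\xi_{ijt}L/n_t)^{1/2},\qquad t=1,2,$$

where $\hat\xi_{ijt}$ is the empirical variance of the product of the standardized $X_i$ and $Y_j$ in sample $t$. This estimator gains nothing from bounded spectra.

**Proposition 4.1.** *Fix $\tau'>0$. Suppose that $p\to\infty$, $L=o(n)$, $1\le s(n/L)^{q/2}\le p_2$ and $p_1s(L/n)^{1-q/2}\le1$. Then eventually*

$$\sup_{\mathcal G_q(s,1,2)}E\|\hat D^{\rm thr}-D\|^2\ge c\,p_1s(L/n)^{1-q/2},$$

*where $c>0$ depends only on $\tau'$.*

### 4.2 Polynomial-Time Estimation

We allow algorithms to perform real arithmetic, evaluate elementary functions, and draw uniform and normal variables at unit cost. In this model we assume the bipartite planted clique conjecture; see Brennan and Bresler (2020, Section 2).

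**Hypothesis (BPC).** Let $p_1,p_2\to\infty$ be polynomially related, and let $k_1=o(\sqrt{p_1})$ and $k_2=o(\sqrt{p_2})$. Consider testing a $p_1\times p_2$ matrix of independent fair bits against the same matrix with a uniformly chosen $k_1\times k_2$ submatrix set to one. No randomized polynomial-time test has both error probabilities tending to zero.

**Theorem 4.1 (Computational lower bound).** *Assume (BPC). Let $n_1=n_2=n$, $p_1$ and $p_2$ tend to infinity and be polynomially related, with $p_1\le n$. Suppose that $K=\lfloor sn^{q/2}p_1^{q/4}\rfloor$ satisfies $1\le K\le n/\sqrt{p_1}$ and $K=o(\sqrt{p_2})$. Then no randomized polynomial-time estimator satisfies*

$$\sup_{\mathcal G_q(s,1,2)}E\|\hat D-D\|^2=o\Big(\frac{sn^{q/2}\,p_1^{1/2+q/4}}{nL^2}\Big).$$

Suppose that (6) and (10) also hold. Theorems 3.1, 3.2 and 4.1 then show that, up to powers of $L$, the best polynomial-time rate is

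$$\frac{p_1+sn^{q/2}p_1^{1/2+q/4}}{n}.$$

When $sn^{q/2}\ge\sqrt{p_1}$, this exceeds the minimax rate by the factor $p_1^{q/4}$, again up to powers of $L$.

For example, take $q=1/2$, $s=1$, $p_1=\sqrt n$ and $p_2=n$. Ignoring logarithms, the minimax risk is $n^{-1/2}$, the best polynomial-time risk under (BPC) is $n^{-7/16}$, and entrywise thresholding has risk at least $n^{-1/4}$.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants whose values may change between occurrences. Put $Z^h=\bar D^h-D$. The three matrices $Z^0,Z^1,Z^2$ are independent. We first bound them.

**Lemma A.1.** *Assume (6), and let $Z$ be one of the $Z^h$. The following hold with absolute constants $C$ and $C_0\ge1$.*

*(i) $EZ_{ij}^4\le C/n^2$.*

*(ii) For any fixed $w_1,\dots,w_{p_2}\in\mathbb R^{p_1}$, with probability at least $1-Cp^{-8}$, for all $i$ and $j$,*

$$|Z_{ij}|\le C_0\sqrt{L/n},\qquad \|Z_j\|\le C_0\sqrt{p_1}\,\epsilon,\qquad |\langle w_j,Z_j\rangle|\le C_0\|w_j\|\sqrt{aL/n}.$$

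*(iii) There is an event $\mathcal F$ of probability at least $1-Cp^{-8}$ such that, for every fixed $S$ and $m$,*

$$E\big(\|Z_S\|^21_{\mathcal F}\big)\le C\,\frac{bp_1+a|S|+abL}{n},\qquad E\big(\|Z\|_{(m)}^21_{\mathcal F}\big)\le C\,\frac{bp_1+amL+abL}{n}.$$

**Proof.** By the triangle inequality it suffices to treat the error $\hat R-R$ of one sample cross-correlation matrix, where $R=R_{XYt}$. We may assume unit variances. Centering removes one degree of freedom, so we may use $N\ge n/4$ independent centered observations. Let $\mathbb X$ and $\mathbb Y$ be the data matrices. Write

$$N^{-1}\mathbb X^\top\mathbb Y=R+G,\qquad \hat R=U(R+G)V,$$

where $U$ and $V$ are diagonal and contain the reciprocals of the sample standard deviations $\hat\sigma_{X_i}$ and $\hat\sigma_{Y_j}$.

Since $|\hat R_{ij}|\le1$, and a geometric mean lies between its two arguments,

$$|\hat R_{ij}-R_{ij}|\le|G_{ij}|+|\hat\sigma_{X_i}^2-1|+|\hat\sigma_{Y_j}^2-1|.$$

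Each term is the absolute value of an average of independent centered sub-exponential variables. This proves (i), and Bernstein's inequality proves the first bound in (ii).

Let $\mathcal F$ be the event that all sample variances are within $C\sqrt{L/n}\le1/2$ of one. It has the required probability. On $\mathcal F$, both $\|U-I\|$ and $\|V-I\|$ are at most $C\sqrt{L/n}$.

Regressing $X$ on $Y_j$ gives

$$\hat R_j=U(\hat\sigma_{Y_j}R_j+N^{-1/2}\zeta_j),\qquad \zeta_j\sim \mathcal N(0,\ R_{XXt}-R_jR_j^\top).$$

In particular $\|R_j\|^2\le a$. By Gaussian concentration, with probability at least $1-Cp^{-8}$, for all $j$,

$$\|\zeta_j\|\le\sqrt{p_1}+C\sqrt{aL},\qquad |\langle w_j,\zeta_j\rangle|\le C\|w_j\|\sqrt{aL}.$$

Then $\|\zeta_j\|^2/N\le Ca$ by (6). On $\mathcal F$, the vector

$$\hat R_j-R_j-N^{-1/2}\zeta_j=(\hat\sigma_{Y_j}U-I)R_j+N^{-1/2}(U-I)\zeta_j$$

thus has length at most $C\sqrt{aL/n}$. This completes (ii).

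For (iii), write either seminorm as $\|M\|_{\mathcal V}=\sup_{v\in\mathcal V}\|Mv\|$. Here $\mathcal V$ consists of the vectors in the unit ball that are supported in $S$, or of those that are $m$-sparse. Since $\|R\|^2\le ab$, on $\mathcal F$ we have

$$\|\hat R-R\|_{\mathcal V}\le C\|G\|_{\mathcal V}+C\sqrt{abL/n}.$$

Let $(\mathbb X',\mathbb Y')$ be an independent copy of the data. Rotating the two copies by $45$ degrees shows that $\mathbb X^\top\mathbb Y-\mathbb X'^\top\mathbb Y'$ has the law of $\mathbb X^\top\mathbb Y'+\mathbb X'^\top\mathbb Y$. By Jensen's inequality,

$$E\|G\|_{\mathcal V}^2\le4N^{-2}E\|\mathbb X^\top\mathbb Y'\|_{\mathcal V}^2.$$

Chevet's inequality (Vershynin, 2018, Section 8.7) and the Gaussian Poincaré inequality give, for a standard Gaussian matrix $W$ and bounded symmetric sets $\mathcal T_1,\mathcal T_2$,

$$E\sup_{x\in\mathcal T_1,\,y\in\mathcal T_2}(x^\top Wy)^2\le C\{w(\mathcal T_1)^2\operatorname{rad}(\mathcal T_2)^2+w(\mathcal T_2)^2\operatorname{rad}(\mathcal T_1)^2\}.$$

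Here $w(\cdot)$ is the Gaussian width and $\operatorname{rad}(\cdot)$ is the Euclidean radius. Apply this conditionally on $\mathbb X$, with $\mathcal T_1=\{\mathbb Xu:\|u\|\le1\}$ and $\mathcal T_2=R_{YYt}^{1/2}\mathcal V$. We obtain

$$E\|\mathbb X^\top\mathbb Y'\|_{\mathcal V}^2\le C\{bE\|\mathbb X\|_F^2+w(\mathcal T_2)^2E\|\mathbb X\|^2\}.$$

Now $E\|\mathbb X\|_F^2=Np_1$, and the same inequality gives $E\|\mathbb X\|^2\le C(aN+p_1)\le CaN$. Finally, $w(\mathcal T_2)^2$ is at most $|S|$ in the first case, and at most $mE\|Y\|_\infty^2\le CmL$ in the second. $\square$

### Proof of Theorem 3.1

Take $\tau_0=3C_0^2+2$ and put $B=D-\tilde D$. Let $\mathcal E$ be the event on which all of the following hold:

- the first two bounds of Lemma A.1(ii), for each $Z^h$;
- the third bound, for $\langle B_j,Z_j^1\rangle$, $\langle B_j,Z_j^2\rangle$ and $\langle Z^1_j,Z^2_j\rangle$;
- the event $\mathcal F$ for $Z^1$.

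By the independence of the three parts, $\operatorname{pr}(\mathcal E^c)\le Cp^{-8}$.

Since $k\le p$, each of the three estimators satisfies, for all data,

$$\|\hat D-D\|\le Cp^2\sqrt{L/n}+\|Z^0\|_F+\|Z^1\|_F.$$

By Lemma A.1(i) and the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $CL/n\le Ck\omega$ to the risk. This is within each of the bounds (7)–(9). From now on we work on $\mathcal E$.

**1. The selected columns.** Assume $b\le k$. Since $|Z^0_{ij}|\le\lambda$, soft thresholding gives

$$|B_{ij}|\le|d_{ij}|\wedge2\lambda.\tag{12}$$

Expanding $T_j=\langle B_j+Z^1_j,B_j+Z^2_j\rangle$ and using (4),

$$\big|T_j-\|B_j\|^2\big|\le2C_0\|B_j\|\sqrt{aL/n}+C_0^2\omega\le\tfrac12\|B_j\|^2+3C_0^2\omega.$$

It follows that

$$\|B_j\|^2>\omega\quad(j\in\hat S),\qquad \|B_j\|^2\le4\tau\omega\quad(j\notin\hat S).\tag{13}$$

By (12), $\hat S$ is contained in the nonrandom set

$$S^*=\Big\{j:\sum_i(d_{ij}^2\wedge4\lambda^2)>\omega\Big\}.$$

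By (1) and $2\lambda\ge\epsilon$,

$$|S^*|\le p_1s(2\lambda)^{2-q}/\omega\le4p_1k\lambda^2/\omega.$$

Since $\omega^2\ge ap_1L/n^2$, we get $a|S^*|/n\le4\tau^2k\omega$. Also $abL/n\le k\omega$. As $\|Z^1_{\hat S}\|\le\|Z^1_{S^*}\|$, Lemma A.1(iii) yields

$$E\big(\|Z^1_{\hat S}\|^21_{\mathcal E}\big)\le C\psi.\tag{14}$$

**2. The remaining columns.** For $\mu>0$, write $B_{\hat S^c}=B^{>\mu}+B^{\le\mu}$, separating the entries according to their absolute values. By (1) and (12), each row of $B^{>\mu}$ has at most $s\mu^{-q}$ nonzero entries. From (5), (12) and (13),

$$\|B^{>\mu}\|^2\le4\tau s\mu^{-q}\omega,\qquad \|B^{\le\mu}\|_F^2\le p_1s\mu^{2-q}.\tag{15}$$

Choose $\mu^2=\omega/p_1=\epsilon^2/\rho$. Both bounds are then at most $C\rho^{q/2}k\omega$. Since $\hat D^{\rm sel}-D=Z^1_{\hat S}-B_{\hat S^c}$, this and (14) prove (8).

**3. The refinement.** Now take $\mu=\epsilon$. Then $\|B^{>\epsilon}\|^2\le4\tau k\omega$ by (15). The rows of $B^{\le\epsilon}$ have $\ell_1$ norm at most $s\epsilon^{1-q}=k\epsilon$, so $B^{\le\epsilon}$ is feasible in the definition of $\hat A$. Moreover,

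$$\bar D^1-\hat D^{\rm sel}=B^{\le\epsilon}+B^{>\epsilon}+Z^1_{\hat S^c}.$$

Hence $\Delta=\hat A-B^{\le\epsilon}$ satisfies

$$\|\Delta\|_{(m)}\le2\|B^{>\epsilon}\|+2\|Z^1\|_{(m)}.$$

As $amL/n\le2k\omega$, Lemma A.1(iii) gives $E(\|\Delta\|_{(m)}^21_{\mathcal E})\le C\psi$.

Let $u$ be a unit vector. Then $\|\Delta^\top u\|_1\le2k\epsilon\sqrt{p_1}$. The $m$ largest coordinates of $\Delta^\top u$ in absolute value have Euclidean norm at most $\|\Delta\|_{(m)}$. The others have sum of squares at most $\|\Delta^\top u\|_1^2/m$. Therefore, by (4),

$$\|\Delta\|^2\le\|\Delta\|_{(m)}^2+4k^2p_1\epsilon^2/m\le\|\Delta\|_{(m)}^2+4k\omega.$$

The identity $\hat D^{\rm ref}-D=Z^1_{\hat S}-B^{>\epsilon}+\Delta$ now gives (7).

**4. Columnwise thresholds.** Here $b$ is arbitrary. Let $\Delta=\hat D^{\rm col}-D$. Each column of $\Delta$ has length at most $2\tau\sqrt{p_1}\epsilon$. By (5), the part of $\Delta$ supported on $\{(i,j):|d_{ij}|>\epsilon\}$ has squared spectral norm at most $4\tau^2kp_1\epsilon^2$.

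For the other entries, put $e_j=\sum_i(d_{ij}^2\wedge\epsilon^2)$. Then $e_j\le p_1\epsilon^2$ and $\sum_je_j\le kp_1\epsilon^2$. Define

$$\lambda_j^*=\epsilon^2(p_1/e_j)^{1/2}\in[\epsilon,\infty].$$

Since $|z-\eta_x(z)|=|z|\wedge x$,

$$\|\bar D_j^0-\eta_{\lambda_j^*}(\bar D^0_j)\|\le\|Z_j^0\|+(\lambda_j^*/\epsilon)\sqrt{e_j}\le(C_0+1)\sqrt{p_1}\,\epsilon,$$

where the second summand is absent if $e_j=0$. Thus $\lambda_j\ge\lambda_j^*$, and

$$|\Delta_{ij}|\le2|d_{ij}|+(|Z_{ij}^0|-\lambda_j^*)_+.$$

By Lemma A.1(i) and $n\epsilon^2\ge1$,

$$E(|Z^0_{ij}|-\lambda_j^*)_+^2\le E(Z^0_{ij})^4/(\lambda_j^*)^2\le Ce_j/p_1.$$

On $\mathcal E$, the entries with $|d_{ij}|\le\epsilon$ therefore contribute at most $C\sum_je_j\le Ckp_1\epsilon^2$ to the expected squared Frobenius norm. This proves (9). $\square$

### Proof of Theorem 3.2

By symmetry assume $n=n_1$, and let the second population be standard Gaussian.

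**1. Reduction to bounded spectra.** Put

$$\alpha=\lfloor a\rfloor,\quad \beta=\lfloor(b/2)\wedge k\rfloor,\quad P=\lfloor p_1/a\rfloor,\quad Q=\lfloor p_2/\beta\rfloor,\quad K=\lfloor k/\beta\rfloor,\quad g=\big\lceil\sqrt{P/L}\,\big\rceil.$$

These are positive integers, and

$$p_1/(2a)\le P\le n,\qquad \rho/2\le g\le2\rho,\qquad g\le P,\qquad gL\le2n.$$

For a $P\times Q$ matrix $M$ whose columns have length less than one, consider the model

$$X\sim \mathcal N(0,I_P),\qquad Y_j=M_j^\top X+(1-\|M_j\|^2)^{1/2}W_j,\tag{16}$$

where the $W_j$ are standard normal, independent of one another and of $X$. The cross-correlation matrix is $M$, and $R_{YY}\preceq I+M^\top M$.

Call $M$ admissible if $\|M\|<1$, its entries are at most $\epsilon$ in absolute value, and each row has at most $K$ nonzero entries. Let $\mathcal R$ be the minimax risk over admissible matrices, given $n$ observations from (16). We will prove

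$$\mathcal R\ge c\min\{1,\ (P+KgL)/n\}.\tag{17}$$

To see that this suffices, repeat each coordinate of $X$ $\alpha$ times and each coordinate of $Y$ $\beta$ times. Fill the remaining coordinates with independent standard normals. For admissible $M$, the resulting pair of populations lies in $\mathcal G_q(s,a,b)$, because $\alpha\le a$, $2\beta\le b$ and $K\beta\epsilon^q\le s$.

In the enlarged model, $D=\sqrt{\alpha\beta}\,O_1MO_2^\top$ for fixed matrices $O_1,O_2$ with orthonormal columns. The minimax risk for $D$ is therefore at least

$$\alpha\beta\mathcal R\ge c\min\{a(b\wedge k),\ \psi\}.$$

If $b\le k$, this is the assertion. If $b>k$, then (6) gives $\psi\le3ak$, and the assertion follows again.

**2. One dense column.** Let the first column of $M$ have entries $\pm1/(4\sqrt n)$, and let the other columns vanish. These matrices are admissible. Two of them that differ in one sign give laws at Kullback–Leibler divergence at most $2/15$. Assouad's lemma, applied to the Euclidean loss in the first column, yields

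$$\mathcal R\ge cP/n.\tag{18}$$

Set $K'=\min\{K,\lceil n/(gL)\rceil\}$, so that $K'gL\le3n$. To obtain (17), it remains to show that

$$\mathcal R\ge cK'gL/n.\tag{19}$$

By (18) we may assume that

$$K'gL>192P/\gamma.\tag{20}$$

If $g\ge2$, then $g^2\le4P/L$, and (20) implies $K'\ge32$.

**3. A prior with hidden columns.** Let $m=K'$ if $g=1$, and $m=\lfloor K'g/4\rfloor$ otherwise. In both cases $K'g/8\le m\le K'g$.

Form $m$ disjoint blocks of $N=\lfloor Q/m\rfloor$ columns. Since $\beta m\le2k\rho$, condition (10) gives $N\ge p^\gamma/4$ for large $p$. Form also $r=\lfloor P/g\rfloor$ disjoint groups of $g$ rows. Set

$$c_0=\gamma/32,\qquad \mu^2=\frac{c_0gL}{rn}.$$

If $g=1$, then $n\mu^2=c_0L/P\le n\epsilon^2$. If $g\ge2$, then $n\mu^2\le2c_0g^2L/P\le1/4$. Thus $\mu\le\epsilon$ in both cases.

Let $\theta\in\mathbb R^P$ be the random vector that equals $\mu$ at one uniformly chosen row in each group, and is zero elsewhere. Then

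$$\|\theta\|^2=c_0gL/n\le1/16.$$

In each block $l$, choose a column $J_l$ uniformly and fill it with a copy of $\theta$. All these choices are independent, and the other columns of $M$ are zero.

Let $\mathcal A$ be the event that each row of $M$ has at most $K'$ nonzero entries. On $\mathcal A$, inequality (5) gives $\|M\|^2\le3c_0$, so $M$ is admissible. If $g=1$, then $\mathcal A$ always holds.

If $g\ge2$, the row counts in one group are obtained by throwing $m$ balls into $g$ bins. Suppose instead that a Poisson number of balls with mean $K'g/2$ is thrown. The counts are then independent with mean $K'/2$, so by Markov's inequality all of them are at most $K'$ with probability at least $2^{-g}$. Fewer than $m$ balls are thrown with probability at most $e^{-K'g/16}\le e^{-2g}$. Hence the first $m$ balls respect the bound $K'$ with probability at least $2^{-g}-e^{-2g}\ge4^{-g}$. The groups are independent, and so in both cases

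$$\operatorname{pr}(\mathcal A)\ge4^{-P}.\tag{21}$$

**4. The active columns cannot be found.** Because (21) is exponentially small, we need an exponentially small bound on the probability of finding the columns under the unconditioned prior.

Let $E_0$ refer to $M=0$. Let $\ell_\theta(\mathbb X,y)$ be the likelihood ratio for $n$ observations of $X$ and of one response with coefficient vector $\theta$. Mehler's expansion gives

$$E_0(\ell_\theta\ell_{\theta'})=(1-\langle\theta,\theta'\rangle)^{-n}.$$

Write $\bar\ell=E_\theta\ell_\theta$ and $\phi(\mathbb X)=E_0(\bar\ell^2\mid\mathbb X)$. For independent $\theta$ and $\theta'$, the variable $\langle\theta,\theta'\rangle/\mu^2$ is binomial with parameters $r$ and $1/g$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$,

$$E\phi\le\Big(1+\frac{e^{2n\mu^2}-1}{g}\Big)^r\le e^{4c_0L}=p^{\gamma/8}.$$

For $g=1$ the middle expression equals $e^{2c_0L}$. For $g\ge2$ we used $e^{2x}-1\le4x$ on $[0,1/4]$. By Markov's inequality, the event $\mathcal H=\{\phi(\mathbb X)\le4p^{\gamma/8}\}$ has probability at least $3/4$.

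Let $\hat J_1,\dots,\hat J_m$ be any estimators, and let $\mathcal S$ be the event that at least $m/2$ of them are correct. Use as reference the law under which $J=(J_l)$ is uniform and the data are drawn independently of it with $M=0$. Under this law, $\mathcal S$ has probability at most $(2N^{-1/2})^m$.

The likelihood ratio of the actual joint law of $J$ and the data is $\prod_l\bar\ell(\mathbb X,\mathbb Y_{J_l})$. Under the reference law, its second moment given $\mathbb X$ and $J$ is $\phi(\mathbb X)^m$. By the Cauchy–Schwarz inequality, for large $p$,

$$\operatorname{pr}(\mathcal S\cap\mathcal H)\le\big(8p^{\gamma/8}N^{-1/2}\big)^{m/2}\le e^{-\gamma mL/8}\le e^{-3P}.$$

The last step uses (20) and $m\ge K'g/8$. The events $\mathcal A$ and $\mathcal H$ are independent, since $\mathbb X$ is independent of $M$. With (21) we conclude that

$$\operatorname{pr}(\mathcal S\mid\mathcal A)\le\tfrac14+(4e^{-3})^P\le\tfrac12.\tag{22}$$

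**5. From selection to the spectral norm.** Let $u$ be the unit vector that is positive and constant on the $rg$ grouped rows and zero elsewhere. Whatever their supports, all active columns have the same inner product with $u$:

$$(M^\top u)_j=(c_0L/n)^{1/2}\,1\{j\in\{J_1,\dots,J_m\}\}.$$

Given an estimator $\hat M$, let $\hat J_l$ maximize $(\hat M^\top u)_j$ over block $l$. Every block with $\hat J_l\ne J_l$ contributes at least $c_0L/(2n)$ to $\|(\hat M-M)^\top u\|^2$. By (22),

$$E\big(\|\hat M-M\|^2\mid\mathcal A\big)\ge\frac{c_0mL}{8n}.$$

This proves (19), and with it the theorem. $\square$

### Proof of Proposition 4.1

Assume $n=n_1$, and let the second population be standard Gaussian. Put

$$K=\lfloor s(n/L)^{q/2}\rfloor,\qquad \mu=\tfrac14(\tau'\wedge1)\sqrt{L/n}.$$

For the first population use (16) in dimensions $p_1$ and $p_2$, with all entries in the first $K$ columns equal to $\mu$ and the others zero. Since $p_1K\mu^2\le1/16$ and $K\mu^q\le s$, this pair belongs to $\mathcal G_q(s,1,2)$.

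Consider an entry with $j\le K$, and let $z_{ij}$ be the difference of the two sample correlations. As in Lemma A.1(i), $E(z_{ij}-\mu)^2\le C/n=o(\mu^2)$. Since $\mu\to0$, we also have $\hat\xi_{ij1}\to1$ in probability. Hence $\operatorname{pr}(|z_{ij}|>\lambda_{ij})\to0$, uniformly over these entries.

The thresholding rule satisfies $|\hat D^{\rm thr}_{ij}|\le2|z_{ij}|1\{|z_{ij}|>\lambda_{ij}\}$. By the Cauchy–Schwarz inequality, $E|\hat D^{\rm thr}_{ij}|=o(\mu)$.

Let $u$ and $v$ be the positive constant unit vectors on all rows and on the first $K$ columns, respectively. Then

$$E\|\hat D^{\rm thr}-D\|^2\ge\{E\,u^\top(D-\hat D^{\rm thr})v\}^2=(1+o(1))\,p_1K\mu^2.\qquad\square$$

### Proof of Theorem 4.1

Suppose that such an estimator exists. We construct a test that contradicts (BPC), with $k_1=\lfloor\sqrt{p_1}/L\rfloor$ and $k_2=K$. Under the alternative, let $S_1$ and $S_2$ be the planted row and column sets.

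**1. From bits to Gaussian variables.** Put $\nu=1/(8\sqrt L)$. For each input entry, draw $x\sim \mathcal N(0,1)$, and then a bit that equals one with probability

$$\min\{1,\ \tfrac12e^{\nu x-\nu^2/2}\}.$$

Repeat until this bit equals the input entry, stopping after at most $p$ trials, and output the last $x$.

The minimum is attained by its second argument when $x\le4\sqrt L$, and $\mathcal N(\nu,1)$ has mass at most $p^{-4}$ above this point. Consequently a fair bit is mapped to $\mathcal N(0,1)$, and the bit one is mapped to $\mathcal N(\nu,1)$, each up to $O(p^{-4})$ in total variation. Up to a total error $o(1)$, the output matrix $H$ has independent normal entries of variance one. Its mean is zero under the null and $\nu1_{S_1}1_{S_2}^\top$ under the alternative.

**2. Rotation and cloning.** Draw a Haar orthogonal $p_1\times p_1$ matrix $O$ and a standard Gaussian matrix $W'$. Set

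$$H_\pm=(OH\pm W')/\sqrt2.$$

Given $O$, $S_1$ and $S_2$, the matrices $H_+$ and $H_-$ are independent, and each has independent normal entries of variance one. Their common mean $\Theta$ is zero under the null. Under the alternative,

$$\Theta=\nu\, O1_{S_1}1_{S_2}^\top/\sqrt2,\qquad \|\Theta\|=\sigma:=\nu(k_1K/2)^{1/2}\to\infty.$$

**3. Generating the samples.** Draw a standard Gaussian $n\times p_1$ matrix $\mathbb X$. Since $p_1\le n$, we have $\|\mathbb X\|^2<9n$ with probability tending to one. If this fails, the test answers arbitrarily. Otherwise compute a Cholesky factorization $\Gamma\Gamma^\top=I-\mathbb X\mathbb X^\top/(9n)$, draw a standard Gaussian matrix $W$, and put

$$\mathbb Y=\mathbb XH_+/(3\sqrt n)+\Gamma W.$$

Given $\mathbb X$ and $\Theta$, the matrix $\mathbb Y-\mathbb X\Theta/(3\sqrt n)$ has independent standard normal entries. Thus under the alternative, given $O$, $S_1$ and $S_2$, the rows of $(\mathbb X,\mathbb Y)$ are within $o(1)$ in total variation of a sample from

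$$X\sim \mathcal N(0,I),\qquad Y_j=\theta^\top X\,1\{j\in S_2\}+W_j,\qquad \theta=\frac{\nu\,O1_{S_1}}{3\sqrt{2n}},$$

where the $W_j$ are independent standard normals. Take the second sample to be standard Gaussian. Then

$$D=(1+\|\theta\|^2)^{-1/2}\,\theta1_{S_2}^\top,\qquad \|\theta\|^2=\frac{k_1}{1152\,nL}.$$

We check that this pair of populations belongs to the parameter space. We have $R_{XX1}=I$ and $\|R_{YY1}\|\le1+K\|\theta\|^2\le2$. The direction of $\theta$ is uniform on the sphere. Hence, with probability at least $1-2p_1e^{-2L}$,

$$\|\theta\|_\infty^2\le\frac{4L\|\theta\|^2}{p_1}\le\frac1{n\sqrt{p_1}}.$$

In that case $\sum_j|d_{ij}|^q\le K(n\sqrt{p_1})^{-q/2}\le s$ for every $i$, and the pair lies in $\mathcal G_q(s,1,2)$.

**4. The test.** Apply the estimator to the two samples. Compute unit vectors $\hat u$ and $\hat v$ with $\hat u^\top\hat D\hat v\ge\|\hat D\|/2$, and reject the null if

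$$\hat u^\top H_-\hat v>\sigma/4.$$

All steps take polynomial time. Given $\Theta$, $\hat u$ and $\hat v$, the statistic has law $\mathcal N(\hat u^\top\Theta\hat v,1)$. The probability of rejection under the null therefore tends to zero.

Under the alternative, $\|D\|^2\asymp K\sqrt{p_1}/(nL^2)$. The assumed risk bound and Markov's inequality give $\|\hat D-D\|/\|D\|\to0$ in probability. Hence $\hat u^\top D\hat v\ge\|D\|/3$ with probability tending to one. Since $\Theta$ is a positive multiple of $D$, this means that $\hat u^\top\Theta\hat v\ge\sigma/3$. The test thus rejects with probability tending to one, which contradicts (BPC). $\square$
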